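\documentclass[10pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\fine}{~~$\diamond$\medskip}

\begin{document}

\title{Linear-Quadratic $N$-person Games with Random Interactions:\\ the Large Population Limit of Closed-Loop Equilibria}
\author{Claude}
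\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear-quadratic stochastic games with $N$ scalar players who observe the whole state and interact through a random matrix with entries of size $N^{-1/2}$. We assume that the correlation $\tau$ between opposite entries is nonnegative and that the cost satisfies an explicit positivity condition. Almost surely, for large $N$, the strongly coupled ergodic Nash system has a locally unique quadratic solution whose feedback matrix is asymptotic, in operator norm, to a deterministic function of the interaction matrix. This function solves a nonlinear integral equation, which takes the place of the Mean-Field Game equations. For symmetric interactions the equilibrium is the long time limit of the finite horizon ones, and the convergence as $N\to\infty$ is uniform in the horizon. In a consensus model the positivity condition holds up to the stability threshold of the interaction, a range that includes non-monotone games if $\tau<1$. In that model the closed-loop and open-loop limits differ exactly when $\tau>0$.
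\end{abstract}

\section{Introduction}\label{sec:int}

Let $N$ players control the real states
\begin{equation}\label{eq:sde}
dX^i_t=-\alpha^i_t\,dt+\sigma\,dW^i_t\,,\qquad i=1,\dots,N\,,
\end{equation}
where $\sigma>0$ and the $W^i$ are independent Brownian motions. Player $i$ minimizes
\begin{equation}\label{eq:cost}
\liminf_{T\to\infty}\frac1T\,\E\left[\int_0^T\frac{(\alpha^i_t)^2}2+F^i(X_t)\,dt\right],
\end{equation}
or the expectation itself if the horizon $T$ is finite. The players are coupled by a real $N\times N$ matrix $J=J_N$ and a real symmetric polynomial $c$:
\begin{equation}\label{eq:F}
F^i(X)=\frac12\sum_{m,n}c_{mn}\,(J^mX)_i\,(J^nX)_i\,,\qquad c(x,y)=\sum_{m,n}c_{mn}\,x^my^n=c(y,x)\,.
\end{equation}
The main example is the consensus cost with signed weights,
\begin{equation}\label{eq:cons}
F^i(X)=\frac12\Big(X^i-\beta\sum_jJ_{ij}X^j\Big)^2,\qquad c(x,y)=(1-\beta x)(1-\beta y)\,.
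\end{equation}
The weights $J_{ij}=1/N$ lead to a Mean-Field Game in the sense of \cite{LL,HMC}. We are interested in centered random weights with
$$
\E[J_{ij}^2]=\frac1N\,,\qquad \E[J_{ij}J_{ji}]=\frac\tau N\,,\qquad i\ne j\,,
$$
as in spin glasses \cite{TAP} and in May's model of large ecosystems \cite{May}. The field $(JX)_i$ still has size one, but it is no longer an average. We ask two questions:

\n 1. Does the game have a Nash equilibrium in feedbacks of the whole state?

\n 2. What is its limit as $N\to\infty$?

Bardi and Priuli \cite{BP} studied the corresponding questions when each player sees only his own state, and took the limit for nearly identical players. With that information an equilibrium comes from a weakly coupled system of Hamilton--Jacobi--Bellman and Kolmogorov equations. With full information one must solve the strongly coupled system of Bensoussan and Frehse \cite{BF}, which is written down in \cite{BP} and then avoided. Here it consists of $N$ coupled Riccati equations for $N\times N$ matrices, with no symmetry among the players. Moreover, the terms that make it strongly coupled remain in the limit. A move of player $i$ shifts each opponent by about $N^{-1/2}$, and if $\tau\ne0$ these $N$ small reactions add up to an effect of order one on the field of player $i$.

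We answer both questions for $\tau\in[0,1]$, for independent pairs $(J_{ij},J_{ji})$ with all moments finite, and under the positivity condition {\bf (P)} of Section~\ref{sec:hyp}. For symmetric $J$ this condition just says that $c>0$ on $[-2,2]^2$. Almost surely, for large $N$, the ergodic game has an exact Nash equilibrium $\alpha=K_NX$ with
$$
\|K_N-f(J_N)\|\to0\,.
$$
The function $f$ is the analytic continuation of the unique positive solution of
\begin{equation}\label{eq:limit}
\int\frac{f(x)^2-c(x,y)}{f(x)+f(y)}\,d\mu(y)=0\,,
\end{equation}
where $\mu$ is the semicircle law of variance $\tau$. No other quadratic solution of the Nash system has its feedback matrix within a fixed distance of $f(J_N)$. We do not claim uniqueness outside this neighborhood.

For symmetric $J$ we prove that this equilibrium is the one selected by the finite horizon games. For large $N$ their Riccati equations are solvable on every horizon, the solutions converge to the ergodic one at an exponential rate independent of $N$, and the limit $N\to\infty$ is uniform in the horizon. In the stationary regime the players become independent Gaussian processes, in general not Markovian. These results come from deterministic theorems on sequences of matrices, which also cover orthogonally invariant matrices with an arbitrary compactly supported spectral law $\mu$.

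There is no smallness assumption. For the cost \eqref{eq:cons} the results hold if $0<\beta<1/(1+\tau)$, that is, until the ellipse filled by the spectrum of $\Id-\beta J$ reaches the origin. For $\tau<1$ this range is strictly larger than the range of displacement monotonicity. If $\tau=0$ the closed-loop and open-loop equilibria have the same limit. If $\tau>0$ they do not: \eqref{eq:limit} contains a reaction term, analogous to the Onsager term of spin glasses \cite{TAP}, and the players correct their positions strictly less.

The proof has three ingredients. The first is a tensor norm in which the Riccati system has bounds independent of $N$. The second is that \eqref{eq:limit} is the fixed point equation of a contraction for Thompson's metric \cite{Th}. The third, and main, one is the stability of the linearized Nash system against all perturbations, including those that treat the players differently. We reduce this to two scalar integral operators, one acting on the average of the perturbation and one on its fluctuation among the players. Positivity then gives a contraction estimate for each.

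We now compare with earlier work. Closed-loop limits in the mean-field scaling are studied in \cite{CDLL,La} on a finite horizon; see \cite{CR,Erg} for the difficulties caused by ergodic costs. For heterogeneous linear-quadratic games, Cirant and Redaelli \cite{CiRe} obtained bounds uniform in $N$. Redaelli \cite{Re} proved convergence uniformly in time, together with the ergodic limit, for strongly displacement monotone costs. His scaling requires $\sum_jJ_{ij}^2=O(1/N)$, while for us this sum is of order one. Cirant, Jackson and Redaelli \cite{CJR} treat nonlinear monotone costs and show that open-loop and closed-loop equilibria are close if $\|J\|$ is bounded and $(\max_i\sum_jJ_{ij}^2)\sum_{i,j}J_{ij}^2\to0$. For us this product is of order $N$.

Outside the mean-field regime the closest work is by Lacker and Soret \cite{LS}, who solve a game with terminal state cost on vertex-transitive graphs. The idea that the feedback is a function of the interaction matrix, determined by its spectral law, comes from their paper. Running costs on graphs over a finite horizon are treated in \cite{HLZ}, under smallness or transitivity assumptions, and an ergodic problem for directed shift-invariant interactions is solved in \cite{CiRe}. A gap between open-loop and closed-loop limits caused by singular interactions was found in \cite{CCP}. Couplings of size $N^{-1/2}$ are classical for uncontrolled diffusions \cite{BAG}, and appear in the physics literature on optimal control \cite{Ur} and on learning in static games \cite{CG}. We know of no previous limit theorem for closed-loop Nash equilibria with such random couplings.

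Section~\ref{sec:prelim} introduces the Nash system, the norm and the assumptions. Section~\ref{sec:eq} solves equation \eqref{eq:limit}. Section~\ref{sec:limit} contains the main theorem on the ergodic game, and Section~\ref{sec:sym} the further results for symmetric interactions. In Section~\ref{sec:ex} we verify the assumptions for random matrices and discuss the consensus model.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean operator norm. The symbol $\|\cdot\|_\infty$ denotes the maximum norm on $\C^N$ and the induced matrix norm, i.e., the largest absolute row sum. The diagonal part of a matrix $A$ is $\Delta(A)$, the entrywise product is $A\circ B$, and $\Pi$ is the matrix with all entries $1/N$. Transposes are taken without conjugation. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:had}
\|A\circ B^T\|_\infty\le\|A\|\,\|B\|\,.
\end{equation}
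We set $\nu=\sigma^2/2$ and $\mu(\phi)=\int\phi\,d\mu$. Constants never depend on $N$.

\subsection{Admissible strategies and the Nash system}

\begin{defn}
Suppose that the players $j\ne i$ use linear feedbacks $\alpha^j=(KX)_j$. A control $\alpha^i$ is \emph{admissible} if it is progressively measurable with respect to all the Brownian motions, $\E\int_0^T(\alpha^i_t)^2dt<\infty$ for every $T$ and, in the ergodic game, $\E|X_T|^2=o(T)$. The feedback $\alpha=KX$ is a \emph{closed-loop Nash equilibrium} if, for every $i$ and every initial state, $(KX)_i$ is optimal for player $i$ among the admissible controls.
\end{defn}

Deviations may thus be nonlinear and depend on the past. The ergodic Nash system is
\begin{equation}\label{eq:nash}
-\nu\sum_j\partial_j^2v^i+\frac12(\partial_iv^i)^2+\sum_{j\ne i}\partial_jv^j\,\partial_jv^i+\lambda^i=F^i\quad\text{in }\R^N,\qquad i=1,\dots,N.
\end{equation}
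On a finite horizon $\lambda^i$ is replaced by $-\partial_tv^i$, and $v^i(T,\cdot)=0$.

For an $N$-tuple of matrices $P=(P^1,\dots,P^N)$, let $\cK P$ be the matrix whose $i$-th row is the $i$-th row of $P^i$. We call it the \emph{gain} of $P$. Matrices multiply tuples componentwise. For two matrices $A,B$ define the tuple
$$
A\odot B:=(A^Te_ie_i^TB)_{i=1,\dots,N}\,.
$$
Then
\begin{equation}\label{eq:rules}
\cK(A\odot B)=\Delta(A)B\,,\qquad A_1^T(A\odot B)B_1=(AA_1)\odot(BB_1)\,,
\end{equation}
and $F^i(X)=\frac12X^TQ^iX$ with $Q=\sum c_{mn}J^m\odot J^n$. The Riccati map
$$
\cR(P):=Q+K\odot K-K^TP-PK\,,\qquad K=\cK P\,,
$$
preserves the tuples of real symmetric matrices.

\begin{prop}\label{prop:ver}
{\it (i)} For real symmetric $P^i$, the functions $v^i=\frac12X^TP^iX$ solve \eqref{eq:nash} if and only if $\cR(P)=0$ and $\lambda^i=\nu\,\tr P^i$. If moreover the eigenvalues of $K=\cK P$ have positive real part, then $\alpha=KX$ is a Nash equilibrium of the ergodic game, with values $\lambda^i$.

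\n{\it (ii)} If
\begin{equation}\label{eq:ric}
\dot P=\cR(P)\,,\qquad P(0)=0\,,
\end{equation}
has a solution on $[0,T]$, then $\alpha_t=\cK P(T-t)X_t$ is a Nash equilibrium of the game with horizon $T$.
\end{prop}

\n{\it Proof.} The equivalence follows by substitution. For any admissible $\alpha^i$, It\^o's formula and \eqref{eq:nash} give
$$
\E\int_0^T\Big(\frac{(\alpha^i)^2}2+F^i\Big)dt=\lambda^iT+v^i(X_0)-\E v^i(X_T)+\frac12\,\E\int_0^T\big(\alpha^i-(KX)_i\big)^2dt\,.
$$
Divide by $T$ to obtain {\it (i)}. For {\it (ii)} do the same computation with $v^i=\frac12X^TP^i(T-t)X+\nu\int_0^{T-t}\tr P^i$.\fine

\subsection{A norm for coupled Riccati equations}

On tuples of complex matrices we use the projective tensor norm
$$
\|P\|_*:=\inf\Big\{\sum_l\|A_l\|\,\|B_l\|\ :\ P=\sum_lA_l\odot B_l\Big\}.
$$

\begin{lem}\label{lem:norm}
This is a norm, and
$$
\|\cK P\|\le\|P\|_*\,,\qquad|\tr P^i|\le\|P\|_*\,,\qquad\|A^TPB\|_*\le\|A\|\,\|B\|\,\|P\|_*\,.
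$$
Moreover $\cR(P)=Q+\cB(P,P)$, where $\cB$ is bilinear and $\|\cB(P,U)\|_*\le3\|P\|_*\|U\|_*$.
\end{lem}

\n{\it Proof.} The tuple $(e_ie_j^T)\odot(e_ie_k^T)$ has $e_je_k^T$ in position $i$ and zero elsewhere, so the infimum is finite. Each component of $A\odot B$ has trace norm at most $\|A\|\|B\|$. This gives definiteness and the bound on the trace. The other bounds follow from \eqref{eq:rules} and $\|\Delta(A)\|\le\|A\|$, with $\cB(P,U)=\cK P\odot\cK U-(\cK P)^TU-U\,\cK P$.\fine

\subsection{Assumptions and functions of the interaction matrix}\label{sec:hyp}

Let $\Omega\subset\C$ be compact, convex and symmetric about the real axis. Let $\mu$ be a probability measure on $I:=\Omega\cap\R$. For polynomials $\phi,\psi$ put
\begin{equation}\label{eq:S}
S^{\phi,\psi}:=\phi(J)\circ\psi(J)^T-\mu(\phi)\mu(\psi)\,(\Id-\Pi)-\mu(\phi\psi)\,\Pi\,.
\end{equation}
Until Section~\ref{sec:ex} the matrices $J=J_N$ are deterministic. Our assumptions on them are the following.

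\begin{description}
\item{\bf (H1)} For each $\delta>0$, $\|(z-J)^{-1}\|$ is bounded uniformly for ${\rm dist}(z,\Omega)\ge\delta$ and $N$ large.
\item{\bf (H2)} $\max_i|\phi(J)_{ii}-\mu(\phi)|\to0$ for every polynomial $\phi$.
\item{\bf (H3)} $\|S^{\phi,\psi}S^{\phi_1,\psi_1}\|_\infty\to0$ for all polynomials $\phi,\psi,\phi_1,\psi_1$.
\end{description}

\n Condition {\bf (H3)} does not ask that $S^{\phi,\psi}$ itself be small, which would fail for Gaussian matrices. Our assumption on the cost is:

\begin{description}
\item{\bf (P)} For every $z\in\Omega$, the set $\{c(z,y):y\in I\}$ lies in one of the two quadrants $\{\re>0,\ \im\ge0\}$ and $\{\re>0,\ \im\le0\}$.
\end{description}

\n It implies that $c>0$ on $I\times I$, and is equivalent to this if $\Omega=I$.

Let $\Omega_\delta$ be the closed $\delta$-neighborhood of $\Omega$ and $\Gamma$ its positively oriented boundary. The number $\delta$ will be fixed by Theorem~\ref{thm:eq}. Set
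$$
E(dx):=\frac1{2\pi{\rm i}}(x-J)^{-1}dx\,,\qquad x\in\Gamma\,.
$$
For $N$ large and $\phi$ holomorphic near $\Omega_\delta$ we have $\phi(J)=\oint\phi(x)E(dx)$. For $h$ holomorphic near $\Omega_\delta^2$ and a matrix $Z$ define
$$
[h]:=\oint\!\!\oint h(x,y)\,E(dx)\odot E(dy)\,,\qquad h\star Z:=\oint\!\!\oint h(y,x)\,E(dy)\,Z\,E(dx)\,.
$$
The second is a double operator integral, cf.~\cite{BS}. By {\bf (H1)}, $\|[h]\|_*\le C\sup|h|$ and $\|h\star Z\|\le C\sup|h|\,\|Z\|$. The holomorphic calculus is multiplicative in each variable; in particular $h_1\star(h_2\star Z)=(h_1h_2)\star Z$. Note that $Q=[c]$.

For $z\in\Gamma$ let $r_z(x)=1/(z-x)$. By Runge's theorem these functions and their products are uniform limits of polynomials on $\Omega_{\delta/2}$. By {\bf (H1)}, \eqref{eq:had} and the compactness of $\Gamma$, conditions {\bf (H2)} and {\bf (H3)} therefore hold for them, uniformly in the parameters. In particular
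$$
\ve_N:=\sup_{z\in\Gamma}\max_i|r_z(J)_{ii}-\mu(r_z)|\to0\,.
$$
For a matrix function $Y$ holomorphic near $\Omega_\delta$, Cauchy's formula gives
\begin{equation}\label{eq:avg}
\Big\|\oint\Delta(E(dz))\,Y(z)-\int Y\,d\mu\Big\|\le C\ve_N\sup_\Gamma\|Y\|\,.
\end{equation}
Both the $i$-th row and the $i$-th column of $S^{\phi,\psi}$ have sum $(\phi\psi)(J)_{ii}-\mu(\phi\psi)$. Writing $S^{y,x}:=S^{r_y,r_x}$, we thus have, uniformly for parameters in $\Gamma$,
\begin{equation}\label{eq:Sprop}
\|S^{y,x}\|_\infty\le C\,,\qquad\|\Pi S^{y,x}\|_\infty\to0\,,\qquad\|S^{y_1,x_1}S^{y,x}\|_\infty\to0\,.
\end{equation}

\section{The limit equation}\label{sec:eq}

By \eqref{eq:rules} and \eqref{eq:avg}, the gain of $[h]$ is close to $k(J)$, where $k=\int h(y,\cdot)\,d\mu(y)$. This suggests replacing \eqref{eq:ric} with an equation for a symmetric kernel on $I\times I$:
\begin{equation}\label{eq:flow}
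\partial_tp_t(x,y)=c(x,y)+k_t(x)k_t(y)-\big(k_t(x)+k_t(y)\big)p_t(x,y)\,,\quad k_t=\int p_t(\cdot,y)\,d\mu(y)\,,
\end{equation}
with $p_0=0$. Its stationary form is
\begin{equation}\label{eq:p}
p(x,y)=\frac{f(x)f(y)+c(x,y)}{f(x)+f(y)}\,,\qquad f(x)=\int p(x,y)\,d\mu(y)\,,
\end{equation}
which is equivalent to \eqref{eq:limit}.

\begin{thm}\label{thm:eq}
Assume {\bf (P)}.
\begin{description}
\item{\it (i)} Equation \eqref{eq:limit} has exactly one positive solution $f\in C(I)$.
\item{\it (ii)} For some $\delta>0$, $f$ extends holomorphically to a neighborhood of $\Omega_\delta$. In this neighborhood $\re f>0$, \eqref{eq:p} holds, and
$$
u(s,x):=\int\frac{s+p(x,y)}{s+f(y)}\,d\mu(y)\ne0\qquad\text{whenever }\re s>0\,.
$$
\item{\it (iii)} Problem \eqref{eq:flow} has a global nonnegative solution in $C(I^2)$, and $k_t\to f$ uniformly on $I$ as $t\to\infty$.
\end{description}
\end{thm}

\n{\it Proof.} Let $c_-$ and $c_+$ be the minimum and the maximum of $c$ on $I^2$.

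\n{\bf Step 1.} For positive numbers $s_1,s_2,c$ put $\Phi=\Phi_c(s_1,s_2)=(s_1s_2+c)/(s_1+s_2)$. Then
$$
s_j-\Phi=\frac{s_j^2-c}{s_1+s_2}\,,\qquad\partial_{s_1}\Phi=\frac{s_2-\Phi}{s_1+s_2}\,,\qquad\partial_{s_2}\Phi=\frac{s_1-\Phi}{s_1+s_2}\,.
$$
We have $|s_j^2-c|<s_j^2+c$ and $s_1(s_2^2+c)+s_2(s_1^2+c)=(s_1+s_2)^2\Phi$. Hence on each compact subset of $(0,\infty)^3$ there is $\theta<1$ such that
\begin{equation}\label{eq:theta}
\frac{s_1|s_2-\Phi|+s_2|s_1-\Phi|}{s_1+s_2}\le\theta\,\Phi\,.
\end{equation}
On compact boxes, $\log\Phi$ is therefore a $\theta$-Lipschitz function of $(\log s_1,\log s_2)$ for the maximum norm.

Let $s_-=\sqrt{c_-}$ and $s_+=c_+/s_-$. If $s_1,s_2\in[s_-,s_+]$, then
$$
s_1s_2+c_-\ge s_-(s_1+s_2)\,,\qquad s_1s_2+c_+\le s_+(s_1+s_2)\,.
$$
So the map $f\mapsto\int\Phi_{c(\cdot,y)}(f(\cdot),f(y))\,d\mu(y)$ preserves $C(I;[s_-,s_+])$. It is a contraction there for the complete metric $d(f,g)=\sup|\log f-\log g|$. For any positive solution of \eqref{eq:limit}, $f(x)^2$ is a weighted mean of values of $c$, so $f$ takes values in $[s_-,s_+]$. This proves {\it (i)}.

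\n{\bf Step 2.} For $\re s\ge0$ and $x\in\C$ let
$$
\Psi(s,x):=\int\frac{s^2-c(x,y)}{s+f(y)}\,d\mu(y)\,.
$$
Take $x\in\Omega$ and $s={\rm i}\eta$, $\eta\in\R$. As $y$ ranges over $I$, the argument of $\eta^2+c(x,y)$ stays in an interval of length less than $\pi/2$, by {\bf (P)}. So does the argument of $f(y)+{\rm i}\eta$. The integrand thus stays in an open half-plane bounded by a line through $0$, and $\Psi({\rm i}\eta,x)\ne0$. Also $\Psi(s,x)=s+O(1)$ as $|s|\to\infty$, locally uniformly in $x$. By compactness, $\Psi(\cdot,x)$ has no imaginary zeros for $x\in\Omega_{2\delta}$ if $\delta$ is small. By the argument principle, its number of zeros in $\{\re s>0\}$, with multiplicity, is the same for all $x\in\Omega_{2\delta}$.

For $x\in I$, divide the identity
$$
s^2-c(x,y)=\big(s-f(x)\big)\big(s+p(x,y)\big)+\big(f(x)-p(x,y)\big)\big(s+f(y)\big)
$$
by $s+f(y)$ and integrate. This gives
\begin{equation}\label{eq:fact}
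\Psi(s,x)=\big(s-f(x)\big)\,u(s,x)\,.
\end{equation}
For such $x$ and $\re s>0$ we have $\re u>0$, because $p>0$. So the number of zeros is one. This simple zero is holomorphic in $x$ and extends $f$. Identities \eqref{eq:p} and \eqref{eq:fact} hold for the extension by the same computation. Since the zero is unique and simple, $u$ does not vanish. This proves {\it (ii)}.

\n{\bf Step 3.} Problem \eqref{eq:flow} is a quadratic ODE in $C(I^2)$, and it can be written as
$$
\partial_tp_t=c-p_t^2+\big(k_t(x)-p_t\big)\big(k_t(y)-p_t\big)\,.
$$
Let $\ell(t)=\min p_t$ and $L(t)=\max p_t$, so that $\ell\le k_t\le L$. Evaluation at a minimum point gives $\dot\ell\ge c_--\ell^2$ a.e., whence $\ell(t)\ge s_-\tanh(s_-t)$. Evaluation at a maximum point gives
$$
\dot L\le c_+-L^2+(L-\ell)^2\le c_+-\ell L\,.
$$
The solution is therefore global, and for $t\ge1$ it takes values in a compact subinterval of $(0,\infty)$.

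Let $D=\limsup_{t\to\infty}d(k_t,f)<\infty$. Write the equation as
$$
\partial_tp_t=\big(k_t(x)+k_t(y)\big)(\Phi_t-p_t)\,,\qquad\Phi_t=\Phi_{c(x,y)}\big(k_t(x),k_t(y)\big)\,.
$$
Step 1 gives $\limsup d(\Phi_t,p)\le\theta D$ for some $\theta<1$. The relaxation rate $k_t(x)+k_t(y)$ is bounded away from zero for $t\ge1$, so also $\limsup d(p_t,p)\le\theta D$. Integration in $y$ gives $D\le\theta D$, that is, $D=0$.\fine

\section{The large population limit}\label{sec:limit}

The following is our main result.

\begin{thm}\label{thm:main}
Assume {\bf (H1)}--{\bf (H3)} and {\bf (P)}. There are $r,\varrho,C>0$ such that the following holds for all large $N$.
\begin{description}
\item{\it (i)} {\bf [Nash equilibrium]} The equation $\cR(P)=0$ has exactly one real symmetric solution $P_N$ whose gain $K_N$ satisfies $\|K_N-f(J_N)\|\le r$. The feedback $\alpha=K_NX$ is a closed-loop Nash equilibrium of the ergodic game.
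\item{\it (ii)} {\bf [Convergence]} $\ \|P_N-[p]\|_*+\|K_N-f(J_N)\|\le C\ve_N\to0$.
\item{\it (iii)} {\bf [Stability]} A solution of $\dot P=\cR(P)$ with $\|P(t_0)-P_N\|_*\le r$ exists for all $t\ge t_0$, and $\|P(t)-P_N\|_*\le Ce^{-\varrho(t-t_0)}$.
\end{description}
\end{thm}

We first isolate the scalar estimates on which the proof rests. Fix $\zeta\in\C$ with $\re\zeta\ge0$ and define
$$
b(y,x,z):=\frac{f(z)-p(y,z)}{\zeta+f(x)+f(z)}\,,\qquad\kappa(y,x):=1-\int b(y,x,z)\,d\mu(z)=u\big(\zeta+f(x),y\big)\,.
$$
By Theorem~\ref{thm:eq}, the functions $b$, $\kappa$ and $1/\kappa$ are holomorphic near $\Omega_\delta$ in each variable. For $\phi\in C(\Omega_\delta;\C)$ let
$$
\cA_1\phi(z):=\iint\frac{b(y,x,z)}{\kappa(y,x)}\,\phi(x)\,d\mu(y)\,d\mu(x)\,,\qquad
\cA_2\phi(z):=\int\frac{b(x,x,z)}{\kappa(x,x)}\,\phi(x)\,d\mu(x)\,.
$$

\begin{lem}\label{lem:scalar}
There is $C=C(\zeta)$ such that $\sup_{\Omega_\delta}|\phi|\le C\sup_{\Omega_\delta}|\phi-\cA_j\phi|$ for $j=1,2$.
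\end{lem}

\n{\it Proof.} Since $\sup_{\Omega_\delta}|\cA_j\phi|\le C\sup_I|\phi|$, it is enough to bound $\phi$ on $I$. All variables are now in $I$, where $f$ and $p$ are positive and $|\zeta+f(x)+f(z)|\ge f(x)+f(z)$.

For $\cA_1$ we use the weight
$$
w(x):=\int\frac{f(x)}{f(x)+f(z)}\,d\mu(z)\,.
$$
We have
$$
\re\kappa(y,x)=\int\Big(1-\re\frac{f(z)}{\zeta+f(x)+f(z)}+\re\frac{p(y,z)}{\zeta+f(x)+f(z)}\Big)d\mu(z)>w(x)\,.
$$
By compactness, $\re\kappa\ge w/\theta_1$ for some $\theta_1<1$. So all the values of $1/\kappa(\cdot,x)$ lie in the closed disc having the segment $[0,\theta_1/w(x)]$ as a diameter.

By \eqref{eq:p}, $p(y,z)\,d\mu(y)/f(z)$ is a probability measure. The means of $1/\kappa(\cdot,x)$ with respect to this measure and to $\mu$ both lie in the disc. Therefore
$$
\Big|\int\frac{f(z)-p(y,z)}{\kappa(y,x)}\,d\mu(y)\Big|\le\frac{\theta_1f(z)}{w(x)}\,.
$$
Integrating in $x$ we obtain $|\cA_1\phi(z)|\le\theta_1w(z)\sup_I|\phi/w|$, which settles the case $j=1$.

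For $\cA_2$ put $\psi(x)=\phi(x)/\kappa(x,x)$. By the definition of $\kappa$,
$$
(\phi-\cA_2\phi)(z)=\psi(z)-\int\frac{\big(f(x)-p(x,z)\big)\psi(z)+\big(f(z)-p(x,z)\big)\psi(x)}{\zeta+f(x)+f(z)}\,d\mu(x)\,.
$$
By \eqref{eq:theta}, the integrand has modulus at most $\theta\,p(x,z)\sup_I|\psi/f|$. The integral is then bounded by $\theta f(z)\sup_I|\psi/f|$, which settles the case $j=2$.\fine

\n{\it Proof of Theorem~\ref{thm:main}.} Step 1 provides an approximate solution. Steps 2--4 prove a resolvent bound for the linearization at that point. Steps 5 and 6 deduce the theorem.

\n{\bf Step 1.} Let $\bar P=[p]$ and $\bar K=f(J)$. They are real, and bounded in $\|\cdot\|_*$ and $\|\cdot\|$ respectively. The components of $\bar P$ are symmetric. Since $\re f>0$ on $\Gamma$, there is $a>0$ with
\begin{equation}\label{eq:exp}
\|e^{-t\bar K}\|\le Ce^{-at}\,,\qquad t\ge0\,.
\end{equation}
From \eqref{eq:rules}, \eqref{eq:avg} and \eqref{eq:p} we get
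\begin{equation}\label{eq:lyap}
\bar K^T\bar P+\bar P\bar K=Q+\bar K\odot\bar K\,,\qquad\|\cK\bar P-\bar K\|\le C\ve_N\,.
\end{equation}
By Lemma~\ref{lem:norm}, $\|\cR(\bar P)\|_*\le C\ve_N$. Likewise, the derivative $D\cR(\bar P)$ differs by $O(\ve_N)$ from the uniformly bounded operator
$$
\cL U:=Z\odot\bar K-Z^T\bar P+\bar K\odot Z-\bar PZ-\bar K^TU-U\bar K\,,\qquad Z=\cK U\,.
$$
We claim that, for some $C$ and all large $N$,
\begin{equation}\label{eq:res}
\|U\|_*\le C\,\|(\zeta-\cL)U\|_*\qquad\text{for all complex tuples }U\text{ and all }\re\zeta\ge0\,.
\end{equation}

\n{\bf Step 2.} Suppose that \eqref{eq:res} fails. Along a subsequence $N\to\infty$ there are then $U=U_N$ and $\zeta_N$ with $\|U\|_*=1$, $\re\zeta_N\ge0$ and $\|(\zeta_N-\cL)U\|_*\to0$. The $\zeta_N$ are bounded because $\cL$ is, so we may replace them by a fixed limit point $\zeta$. With $Z=\cK U$ we have $\|Z\|\le1$ and
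\begin{equation}\label{eq:syl}
\zeta U+\bar K^TU+U\bar K=(Z\odot\bar K-Z^T\bar P)+(\bar K\odot Z-\bar PZ)+o(1)\,.
\end{equation}
The operator on the left has the inverse $V\mapsto\int_0^\infty e^{-\zeta t}e^{-t\bar K^T}Ve^{-t\bar K}dt$, which is uniformly bounded by \eqref{eq:exp} and Lemma~\ref{lem:norm}. To reach a contradiction it is therefore enough to show that $\|Z\|\to0$.

By \eqref{eq:rules},
$$
Z\odot\bar K-Z^T\bar P=\oint\!\!\oint\!\!\oint\big(f(z)-p(y,z)\big)\,\big(E(dy)ZE(dx)\big)\odot E(dz)\,.
$$
The second bracket in \eqref{eq:syl} is the same integral with the two factors of $\odot$ exchanged. On both integrals the operator on the left of \eqref{eq:syl} multiplies the integrand by $\zeta+f(x)+f(z)$. Setting $Y(z):=b(\cdot,\cdot,z)\star Z$, we find
$$
U=\oint Y(z)\odot E(dz)+\oint E(dz)\odot Y(z)+o(1)\,.
$$

\n{\bf Step 3.} Let $\xi(z)\in\C^N$ be the vector of the diagonal entries of $Y(z)$. It is holomorphic in $z$, and $\|\xi(z)\|_\infty\le C$ on $\Omega_\delta$. Apply $\cK$ to the last formula and use \eqref{eq:rules} and \eqref{eq:avg}:
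$$
Z=\oint\diag\xi(x)\,E(dx)+\int Y\,d\mu+o(1)\,.
$$
Since $Z-\int Y\,d\mu=\kappa\star Z$, applying the bounded operator $(1/\kappa)\star{}$ gives
\begin{equation}\label{eq:Z}
Z=\oint\!\!\oint\frac1{\kappa(y,x)}\,E(dy)\,\diag\xi(x)\,E(dx)+o(1)
\end{equation}
in operator norm.

Now apply $b(\cdot,\cdot,z)\star{}$ and take the diagonal. The diagonal of $A\,(\diag\xi)\,B$ is the vector $(A\circ B^T)\xi$, so
$$
\xi(z)=\frac1{(2\pi{\rm i})^2}\oint\!\!\oint\frac{b(y,x,z)}{\kappa(y,x)}\,\big(r_y(J)\circ r_x(J)^T\big)\,\xi(x)\,dy\,dx+o(1)\,.
$$
We decompose $r_y(J)\circ r_x(J)^T$ by \eqref{eq:S} and evaluate the two explicit terms by Cauchy's formula. The result is
\begin{equation}\label{eq:xi}
\xi=\cA_1(\Id-\Pi)\xi+\cA_2\Pi\xi+\chi+o(1)\,,
\end{equation}
where
$$
\chi(z):=\frac1{(2\pi{\rm i})^2}\oint\!\!\oint\frac{b(y,x,z)}{\kappa(y,x)}\,S^{y,x}\xi(x)\,dy\,dx\,.
$$
In \eqref{eq:xi} and in the next step, convergence of vector functions is in $\sup_{\Omega_\delta}\|\cdot\|_\infty$. The operators $\cA_j$ act on each component, so they commute with constant matrices and Lemma~\ref{lem:scalar} applies componentwise.

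\n{\bf Step 4.} We use \eqref{eq:xi} three times. First multiply it by $\Pi$. By \eqref{eq:Sprop}, $\Pi\chi\to0$. Hence $\Pi\xi-\cA_2\Pi\xi\to0$, and Lemma~\ref{lem:scalar} gives $\Pi\xi\to0$. Equation \eqref{eq:xi} becomes
\begin{equation}\label{eq:xi2}
\xi-\cA_1\xi=\chi+o(1)\,.
\end{equation}

Next multiply by $S=S^{y_1,x_1}$. By \eqref{eq:Sprop}, $S\chi\to0$, so $S\xi-\cA_1S\xi\to0$. Lemma~\ref{lem:scalar} gives $S^{y_1,x_1}\xi\to0$, uniformly for $y_1,x_1\in\Gamma$. By the definition of $\chi$ this implies $\chi\to0$.

Finally, \eqref{eq:xi2} and Lemma~\ref{lem:scalar} give $\xi\to0$. Then $\|Z\|\to0$ by \eqref{eq:Z}, and \eqref{eq:res} is proved.

\n{\bf Step 5.} For large $N$ the bound \eqref{eq:res} also holds for $\cL':=D\cR(\bar P)$, with a larger constant. The space is finite dimensional, so the resolvent of $\cL'$ exists and is uniformly bounded on $\{\re\zeta\ge0\}$. The equation $\cR(\bar P+U)=0$ is equivalent to
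$$
U=-(\cL')^{-1}\big(\cR(\bar P)+\cB(U,U)\big)\,.
$$
By Lemma~\ref{lem:norm} and Step 1, for large $N$ the right-hand side is a contraction of a ball of real symmetric tuples, whose radius $r_0$ is independent of $N$. Its fixed point satisfies $\|U\|_*\le C\ve_N$. This defines $P_N=\bar P+U$ and proves {\it (ii)}.

If $\|K-\bar K\|\le r$ with $r$ small, then \eqref{eq:exp} and Duhamel's formula give $\|e^{-tK}-e^{-t\bar K}\|\le Cre^{-at/2}$. In particular Proposition~\ref{prop:ver} applies to $K_N$. Moreover, a solution of $\cR(P)=0$ with such a gain $K$ equals
$$
\int_0^\infty e^{-tK^T}(Q+K\odot K)\,e^{-tK}dt\,.
$$
By \eqref{eq:lyap}, $\bar P$ is given by the same formula with $\bar K$. Hence $\|P-\bar P\|_*\le Cr\le r_0$ for $r$ small, and $P=P_N$. This proves {\it (i)}.

\n{\bf Step 6.} By a Neumann series, the resolvent of $\cL'$ is uniformly bounded on $\{\re\zeta\ge-2\varrho\}$ for some $\varrho>0$. Since $\cL'$ is uniformly bounded, Cauchy's formula gives $\|e^{t\cL'}\|\le C_1e^{-2\varrho t}$. The difference $V=P-P_N$ satisfies
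$$
\|\dot V-\cL'V\|_*\le C(\ve_N+\|V\|_*)\|V\|_*\,.
$$
As long as $C_1C(\ve_N+\|V\|_*)\le\varrho$, Gronwall's lemma gives $\|V(t)\|_*\le C_1e^{-\varrho(t-t_0)}\|V(t_0)\|_*$. For $r$ small and $N$ large this condition persists for all $t\ge t_0$, which proves {\it (iii)}.\fine

\begin{rem}\rm
A drift $AX^i_t$, $A\in\R$, can be added to \eqref{eq:sde} in the ergodic game. The substitution $P\mapsto P-A\,\Id\odot\Id$ turns its Riccati equation into ours, with $c+A^2$ in place of $c$. If $c+A^2$ satisfies {\bf (P)}, the equilibrium gain is $A\,\Id+f(J_N)+o(1)$ for the corresponding $f$.
\end{rem}

\section{Symmetric interactions}\label{sec:sym}

For symmetric matrices we can show that the finite horizon games select the equilibrium of Theorem~\ref{thm:main}, and we can identify the limit law of the players.

\begin{thm}\label{thm:sym}
Let the $J_N$ be symmetric, with spectrum in the interval $\Omega=I$. Assume {\bf (H2)}, {\bf (H3)} and $c>0$ on $I^2$.
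\begin{description}
\item{\it (i)} {\bf [All horizons]} For large $N$ the solution $P_N(t)$ of \eqref{eq:ric} exists for all $t\ge0$, and
$$
\|P_N(t)-P_N\|_*\le Ce^{-\varrho t}\,,\qquad\lim_{N\to\infty}\ \sup_{t\ge0}\|\cK P_N(t)-k_t(J_N)\|=0\,.
$$
\item{\it (ii)} {\bf [Values and distributions]} Uniformly in $i$, the ergodic values satisfy
$$
\lambda^i_N\to\frac\nu2\int\Big(f(x)+\frac{c(x,x)}{f(x)}\Big)d\mu(x)\,.
$$
The stationary equilibrium process is a centered Gaussian process. For each $t\ge0$, uniformly in $i$ and $j$,
\begin{equation}\label{eq:cov}
\E[X^i_tX^j_0]-\delta_{ij}\,\nu\int\frac{e^{-tf(x)}}{f(x)}\,d\mu(x)\to0\,.
\end{equation}
\end{description}
\end{thm}

\n{\it Proof.} Conditions {\bf (H1)} and {\bf (P)} hold. For $\phi\in C(I)$ we have $\|\phi(J)\|\le\sup_I|\phi|$. By the Weierstrass theorem, {\bf (H2)} then holds uniformly on compact subsets of $C(I)$.

\n{\bf Step 1.} Let $e_{s,t}=\exp(-\int_s^tk_{s'}\,ds')$ and
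$$
\tilde P(t):=\int_0^te_{s,t}(J)\,\big(Q+k_s(J)\odot k_s(J)\big)\,e_{s,t}(J)\,ds\,,
$$
so that
\begin{equation}\label{eq:tilde}
\frac{d\tilde P}{dt}=Q+k_t(J)\odot k_t(J)-k_t(J)\tilde P-\tilde Pk_t(J)\,,\qquad\tilde P(0)=0\,.
\end{equation}
Fix $t_1$. For $t\le t_1$ the integrand is a finite sum of terms $\phi(J)\odot\psi(J)$, with $\phi,\psi$ in a compact subset of $C(I)$. Replacing each term by $\phi(x)\psi(y)$ gives the variation of constants formula for $p_t(x,y)$. Hence, uniformly on $[0,t_1]$, $\|\tilde P\|_*$ is bounded and $\cK\tilde P(t)=k_t(J)+o(1)$.

So $\tilde P$ solves \eqref{eq:ric} up to an error $o(1)$. By Lemma~\ref{lem:norm}, $\cR$ is Lipschitz on bounded sets, uniformly in $N$. Gronwall's lemma shows that $P_N(t)$ exists on $[0,t_1]$ for large $N$, and that
\begin{equation}\label{eq:gron}
\sup_{t\le t_1}\|P_N(t)-\tilde P(t)\|_*\to0\,.
\end{equation}

\n{\bf Step 2.} By \eqref{eq:lyap} and \eqref{eq:tilde}, the difference $V=\tilde P-[p]$ satisfies
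$$
\|\dot V+k_t(J)V+Vk_t(J)\|_*\le C\sup_I|k_t-f|\,.
$$
Since $k_t\ge0$ and $k_t\to f>0$ uniformly, Duhamel's formula shows that $\|V(t)\|_*\to0$ as $t\to\infty$, uniformly in $N$. Choose $t_0$ with $\|V(t_0)\|_*\le r/2$. By \eqref{eq:gron} and Theorem~\ref{thm:main}{\it (ii)}, $\|P_N(t_0)-P_N\|_*\le r$ for large $N$. Theorem~\ref{thm:main}{\it (iii)} now gives global existence and the exponential bound.

For any $t_1$ we then have
$$
\sup_{t\ge t_1}\|\cK P_N(t)-k_t(J)\|\le Ce^{-\varrho t_1}+C\ve_N+\sup_{t\ge t_1}\sup_I|k_t-f|\,.
$$
Step 1 covers $t\le t_1$. Letting $N\to\infty$ and then $t_1\to\infty$ proves {\it (i)}.

\n{\bf Step 3.} We have $\tr[p]^i=h(J)_{ii}$, where $h(x)=p(x,x)$. The limit of $\lambda^i_N=\nu\,\tr P^i_N$ follows from Lemma~\ref{lem:norm}, Theorem~\ref{thm:main}{\it (ii)} and {\bf (H2)}. The covariance of the stationary Ornstein--Uhlenbeck process is
$$
\E[X_tX_0^T]=\sigma^2e^{-tK_N}\int_0^\infty e^{-sK_N}e^{-sK_N^T}ds=\nu\,e^{-tf(J)}f(J)^{-1}+O(\ve_N)\,.
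$$
Its diagonal entries converge by {\bf (H2)}. For a real polynomial $\phi$ the matrix $S=S^{\phi,\phi}$ is symmetric, so $\sum_jS_{ij}^2=(S^2)_{ii}\to0$ uniformly, by {\bf (H3)}. Thus $\max_{i\ne j}|\phi(J)_{ij}|\to0$. This extends to $\phi\in C(I)$ and gives \eqref{eq:cov}.\fine

\begin{rem}\rm
By \eqref{eq:cov}, any fixed number of players become independent. Their limit covariance is a single exponential only if $f$ is constant $\mu$-a.e. Otherwise the limit process is not Markovian, so it is not generated by any feedback of the player's own state. This is unlike the limit in \cite{BP}.
\end{rem}

\section{Examples}\label{sec:ex}

Put $\mu_n=\int x^nd\mu$ and $\gamma_{mn}=\mu_{m+n}-\mu_m\mu_n$. We check {\bf (H3)} by the following criterion.

\begin{lem}\label{lem:crit}
Assume {\bf (H1)} and {\bf (H2)}. Then {\bf (H3)} holds if, for all $m,n,m',n'$, we have $\max_{i\ne k}|(J^n)_{ik}|\to0$ and, uniformly for $i\ne j$,
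\begin{equation}\label{eq:four}
N\sum_{k\ne i,j}(J^m)_{ik}(J^n)_{ki}(J^{m'})_{kj}(J^{n'})_{jk}\to\gamma_{mn}\gamma_{m'n'}\,.
\end{equation}
\end{lem}

\n{\it Proof.} By linearity we may consider $S=S^{x^m,x^n}$ and $S'=S^{x^{m'},x^{n'}}$. All errors below are in $\|\cdot\|_\infty$. Let $M$ be the off-diagonal part of $J^m\circ(J^n)^T$, and define $M'$ likewise. By {\bf (H2)}, $M=S+\gamma_{mn}\Pi+o(1)$ and $S\Pi,\Pi S=o(1)$, and the same holds with primes. Therefore
$$
SS'=MM'-\gamma_{mn}\gamma_{m'n'}\Pi+o(1)\,.
$$
The matrix $MM'-\gamma_{mn}\gamma_{m'n'}\Pi$ has off-diagonal entries $o(1/N)$ by \eqref{eq:four}. Its diagonal entries are $o(1)$, because $|(MM')_{ii}|\le\|M\|_\infty\max_k|M'_{ki}|$.\fine

For random variables we write $Y\prec a_N$, or $Y=O_\prec(a_N)$, if $\mathbb P(|Y|>N^\epsilon a_N)\le N^{-D}$ for all $\epsilon,D>0$ and large $N$, uniformly in the matrix indices. By the Borel--Cantelli lemma, almost surely $|Y|\le N^\epsilon a_N$ then holds for large $N$ and all indices at once.

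\subsection{Independent interactions}\label{sec:iid}

Let $J_{ii}=0$. Let the pairs $\sqrt N(J_{ij},J_{ji})$, $i<j$, be independent copies of a fixed real pair with zero means, unit variances, correlation $\tau\in[0,1]$ and finite moments of all orders. For $\tau=1$ this is a Wigner matrix. Let $\Omega$ be the filled ellipse centered at $0$ with real semi-axis $1+\tau$ and imaginary semi-axis $1-\tau$. Let $\mu$ be the semicircle law on $[-2\sqrt\tau,2\sqrt\tau]\subset I$, with $\mu=\delta_0$ if $\tau=0$.

\begin{prop}\label{prop:iid}
Conditions {\bf (H1)}--{\bf (H3)} hold almost surely. Hence, under {\bf (P)}, the conclusions of Theorem~\ref{thm:main} hold almost surely. If $\tau=1$, so do those of Theorem~\ref{thm:sym}, and $\ve_N=O(N^{-1/2+\epsilon})$ for every $\epsilon>0$.
\end{prop}

\n{\it Proof.} We use three known results.
\begin{description}
\item{\it (a)} Almost surely, for large $N$, the least singular value of $z-J$ is bounded away from zero on ${\rm dist}(z,\Omega)\ge\delta$ \cite[Theorem 3.1]{OR}. This is {\bf (H1)}.
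\item{\it (b)} For a Wigner matrix, $\|J\|\le2+\delta$ outside an event of probability $O(N^{-D})$ for every $D$. Also $r_z(J)_{ii}-\mu(r_z)\prec N^{-1/2}$, simultaneously for $z$ in a compact set disjoint from $[-2,2]$; see \cite{BK}. The norm bound, applied to the Hermitian matrices $J+J^T$ and ${\rm i}(J-J^T)$, gives $\|J\|\prec1$ for every $\tau$.
\item{\it (c)} Let $g,\tilde g$ be corresponding parts of the $i$-th column and the $i$-th row of $J$. If the vector $v$ and the matrix $B$ are independent of $(g,\tilde g)$, then
$$
v^Tg\prec N^{-1/2}|v|\,,\qquad v^T\tilde g\prec N^{-1/2}|v|\,,\qquad\tilde g^TBg-\frac\tau N\tr B\prec\frac1N\Big(\sum_{k,l}B_{kl}^2\Big)^{1/2}.
$$
These are the usual consequences of Burkholder's inequality, cf.~\cite{BK}.
\end{description}
For $\tau=1$, fact {\it (b)} gives the bound on $\ve_N$. It also lets us apply Theorem~\ref{thm:sym} on an interval slightly larger than $[-2,2]$. It remains to prove {\bf (H2)} and {\bf (H3)}, which we do by the cavity method.

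Let $\mathcal T$ be $\{i\}$ or $\{i,j\}$, and let $\hat J$ be $J$ with the rows and columns in $\mathcal T$ deleted. For $l\in\mathcal T$, let $g^l$ and $\tilde g^l$ be the $l$-th column and row of $J$ with the entries in $\mathcal T$ deleted. Splitting each path from $i$ to $k\notin\mathcal T$ at its last visit to $\mathcal T$, we get
\begin{equation}\label{eq:cav}
(J^n)_{ki}=\sum_{l\in\mathcal T}\sum_{s=0}^{n-1}(J^s)_{li}\,(\hat J^{n-1-s}g^l)_k\,.
\end{equation}
The transposed formula holds for $(J^n)_{ik}$. By {\it (c)}, the last factor is $O_\prec(N^{-1/2})$.

\n{\bf Step 1.} Take $\mathcal T=\{i\}$. Then $(J^n)_{ki}\prec N^{-1/2}$ for $k\ne i$, and
$$
(J^{n+1})_{ii}=\sum_{s=0}^{n-1}(J^s)_{ii}\,(\tilde g^i)^T\hat J^{n-1-s}g^i=\tau\sum_{s=0}^{n-1}(J^s)_{ii}\,\frac{\tr\hat J^{n-1-s}}N+O_\prec(N^{-1/2})\,.
$$
Up to a factor $1+O(1/N)$, $\hat J$ is a matrix of the same type as $J$. The moments of $\mu$ satisfy $\mu_0=1$ and $\mu_{n+1}=\tau\sum_{s<n}\mu_s\mu_{n-1-s}$. By induction on $n$,
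\begin{equation}\label{eq:entry}
(J^n)_{ik}=\delta_{ik}\,\mu_n+O_\prec(N^{-1/2})\,.
\end{equation}
This gives {\bf (H2)} and the first condition of Lemma~\ref{lem:crit}.

\n{\bf Step 2.} Take $\mathcal T=\{i,j\}$ and $q_n(x)=\sum_{s<n}\mu_sx^{n-1-s}$. By \eqref{eq:cav} and \eqref{eq:entry},
$$
(J^n)_{ki}=\big(q_n(\hat J)g^i\big)_k+O_\prec(N^{-1})\,,\qquad(J^m)_{ik}=\big(q_m(\hat J)^T\tilde g^i\big)_k+O_\prec(N^{-1})\,,
$$
and similarly with $j$ in place of $i$. Put
$$
d_k=\big(q_{m'}(\hat J)g^j\big)_k\,\big(q_{n'}(\hat J)^T\tilde g^j\big)_k\prec N^{-1}.
$$
We compute $\sum_kd_k$ in two ways, each up to $O_\prec(N^{-1/2})$. By {\it (c)} it equals $\tau\mu(q_{m'}q_{n'})$. It also equals $\sum_{k\ne i,j}(J^{n'})_{jk}(J^{m'})_{kj}$, which is $\gamma_{m'n'}$ by \eqref{eq:entry}. In particular $\tau\mu(q_mq_n)=\gamma_{mn}$ for all $m,n$.

Up to $O_\prec(N^{-3/2})$, the sum in \eqref{eq:four} is $(\tilde g^i)^Tq_m(\hat J)\,(\diag d)\,q_n(\hat J)g^i$. The pair $(g^i,\tilde g^i)$ is independent of $(\hat J,d)$, and $|d|\prec N^{-1/2}$. By {\it (c)}, and by \eqref{eq:entry} for $\hat J$, this expression equals
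$$
\frac\tau N\sum_kd_k\,(q_mq_n)(\hat J)_{kk}+O_\prec(N^{-3/2})=\frac{\gamma_{mn}\gamma_{m'n'}}N+O_\prec(N^{-3/2})\,.
$$
Lemma~\ref{lem:crit} now gives {\bf (H3)}.\fine

\subsection{Other interaction matrices}

Every compactly supported $\mu$ can occur in \eqref{eq:limit}.

\begin{prop}
Let $J=O\Lambda_NO^T$, where $O$ is a uniformly distributed orthogonal matrix. Let $\Lambda_N$ be a deterministic diagonal matrix, with entries in $I=\Omega$ whose empirical law converges to $\mu$. Then {\bf (H1)}--{\bf (H3)} hold almost surely.
\end{prop}

\n{\it Proof.} Condition {\bf (H1)} is clear. Concentration on the sphere and polarization give
$$
(J^n)_{ik}=\delta_{ik}N^{-1}\tr\Lambda_N^n+O_\prec(N^{-1/2})\,,
$$
so only \eqref{eq:four} remains. Let $V$ be the matrix with columns $J^me_i$, $J^ne_i$, $J^{m'}e_j$, $J^{n'}e_j$ and with rows $i,j$ deleted, and let $\Xi=V^TV$. The law of $V$ is invariant under left multiplication by orthogonal matrices. So $V$ has the law of $G(G^TG)^{-1/2}\Xi^{1/2}$, where $G$ is an independent standard Gaussian $(N-2)\times4$ matrix.

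The empirical moments of orders two and four of the rows of $G$ are within $O_\prec(N^{-1/2})$ of the Gaussian ones. By Wick's formula, the left-hand side of \eqref{eq:four} is
$$
\Xi_{12}\Xi_{34}+\Xi_{13}\Xi_{24}+\Xi_{14}\Xi_{23}+O_\prec(N^{-1/2})\,.
$$
By the entrywise estimate, $\Xi_{12}\to\gamma_{mn}$, $\Xi_{34}\to\gamma_{m'n'}$, and the other four factors tend to zero.\fine

\begin{rem}\rm
Weak interactions correspond to $\mu=\delta_0$. If $J$ is symmetric and bounded and $\max_i\sum_jJ_{ij}^2\to0$, the rows of $\phi(J)-\phi(0)\Id$ tend to zero in Euclidean norm. So {\bf (H2)} holds with $\mu=\delta_0$, and $\|S^{\phi,\psi}\|_\infty\to0$. Equation \eqref{eq:limit} reduces to $f(x)^2=c(x,0)$. For $J=\Pi$, its instances $x=0$ and $x=1$ are the Riccati equations of the Mean-Field Game for the fluctuations and for the mean.
\end{rem}

\subsection{Consensus models}

Consider the cost \eqref{eq:cons} with the matrices of Section~\ref{sec:iid}. Then $\partial_iF^i=((\Id-\beta J)X)_i$. There are two natural benchmarks.

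If each player observes only his own state, \cite{BP} gives the equilibrium $\alpha^i=X^i$. Each state then has stationary variance $\nu$.

In the open-loop game the controls are processes adapted to all the noises, and the opponents do not react to a deviation. For $\beta<1/(1+\tau)$ and large $N$, an equilibrium is generated by the principal square root
$$
K^{\rm ol}_N=(\Id-\beta J)^{1/2}.
$$
Indeed, $\alpha=K^{\rm ol}_NX$ satisfies $d\alpha^i=-\partial_iF^i\,dt+d(\text{martingale})$. This is Pontryagin's condition, and it is sufficient because $F^i$ is convex in $X^i$.

\begin{thm}\label{thm:cons}
Let $J_N$ be as in Section~\ref{sec:iid}, let the cost be \eqref{eq:cons}, and let $0<\beta<1/(1+\tau)$. Then the conclusions of Theorem~\ref{thm:main} hold almost surely, and on $I$
\begin{equation}\label{eq:ons}
f(x)^2=(1-\beta x)\big(1-\beta\,\Sigma(f(x))\big)\,,\qquad\Sigma(s):=\int\frac{y\,d\mu(y)}{s+f(y)}\Big/\int\frac{d\mu(y)}{s+f(y)}\,.
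\end{equation}
Moreover, almost surely:
\begin{description}
\item{\it (i)} If $\tau=0$, then $\|K_N-K_N^{\rm ol}\|\to0$.
\item{\it (ii)} If $\tau>0$, then $f(x)<\sqrt{1-\beta x}$ on $I$. The differences $(K^{\rm ol}_N-K_N)_{ii}$ converge, uniformly in $i$, to a positive constant.
\item{\it (iii)} If $\tau=1$, the conclusions of Theorem~\ref{thm:sym} hold. The limit variances of a player's state in the closed-loop, open-loop and own-state equilibria satisfy, in this order,
$$
\nu\int\frac{d\mu}f\ >\ \nu\int\frac{d\mu(x)}{\sqrt{1-\beta x}}\ >\ \nu\,.
$$
\end{description}
\end{thm}

\n{\it Proof.} We have $\re(1-\beta z)>0$ on $\Omega$, and $c(z,y)$ is a positive multiple of $1-\beta z$ for $y\in I$. So {\bf (P)} holds and Proposition~\ref{prop:iid} applies. Formula \eqref{eq:ons} is a rearrangement of \eqref{eq:limit}. If $\tau=0$, then $\Sigma=0$ and $f$ is the principal square root of $1-\beta z$, which gives {\it (i)}.

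Let $\tau>0$. At $s=f(x)$, equation \eqref{eq:limit} reads
$$
\int\frac{s^2\,d\mu(y)}{s+f(y)}\Big/\int\frac{(1-\beta y)\,d\mu(y)}{s+f(y)}=1-\beta x\,.
$$
The left-hand side is strictly increasing in $s>0$, so $f$ is strictly decreasing on $I$. Then $1/(s+f(y))$ is strictly increasing in $y$. Since $\mu$ is centered and is not a Dirac mass, it follows that $\Sigma(s)>0$. Hence $f(x)<\sqrt{1-\beta x}$. By {\bf (H2)} and Runge's theorem,
$$
(K^{\rm ol}_N-K_N)_{ii}\to\int\big(\sqrt{1-\beta x}-f(x)\big)\,d\mu(x)>0\,.
$$

In {\it (iii)}, the variances are given by \eqref{eq:cov} and by the same computation for $K_N^{\rm ol}$. The first inequality follows from {\it (ii)} and the second from Jensen's inequality.\fine

\begin{rem}\rm
The function $\Sigma$ is the reaction term. For $s>0$ it is the limit of
$$
[J(s+K_N)^{-1}]_{ii}\big/[(s+K_N)^{-1}]_{ii}\,,
$$
the transfer function from the position of player $i$ to his own field $(JX)_i$ through the feedbacks of the others. If $\tau>0$, each player expects his target to follow him part of the way, and so he spends less effort.

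The same mechanism makes the secondary costs of \cite{BP} relevant. For $c=c_0+c_1(x+y)+c_2xy$, equation \eqref{eq:limit} becomes
$$
f(x)^2=c_0+c_1x+(c_1+c_2x)\,\Sigma(f(x))\,.
$$
The term $\frac12c_2(JX)_i^2$ of $F^i$ does not contain $X^i$, so it plays no role in the open-loop and own-state strategies. It does enter the equation for the closed-loop limit.
\end{rem}

\begin{rem}\rm
The consensus game is displacement monotone when $\Id-\beta(J+J^T)/2\ge0$. For large $N$ this fails if $\beta>(2+2\tau)^{-1/2}$, so for $\tau<1$ Theorem~\ref{thm:cons} includes non-monotone games.

The bound on $\beta$ is optimal for the limit equation. If $\beta\ge1/(1+\tau)$, then $1/\beta\in I$ and $c(1/\beta,\cdot)=0$, so \eqref{eq:limit} has no positive solution on $I$. We leave open the behavior of the $N$-person game in that range. The case $\tau<0$, the finite horizon limit for $\tau<1$, and the existence of ergodic equilibria far from $f(J_N)$ are also open.
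\end{rem}

\end{document}
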